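\documentclass{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\title{\textbf{Estimating the best predictor in the PLS space:\\ sharp oracle inequalities under Gaussian noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear model $Y=X\beta+\varepsilon$ with a deterministic design and Gaussian noise of known variance $\tau^2$. The Partial Least Squares (PLS) estimator with $K$ components lies in a Krylov space that is built from the response. We show that the best predictor in this random space can be estimated with a squared in-sample error of order $\tau^2(K+\ln(1/\delta))/n$, with probability $1-\delta$. The constants are numerical, and no condition is put on $X$, on $\beta$ or on the conditioning of the Krylov components. This order is optimal for every design with at least $K$ distinct nonzero singular values. The bound comes from a general theorem: the projection of a Gaussian mean on the span of arbitrary affine estimators, computed from the same data, can be estimated as accurately as its projection on a fixed subspace of the same dimension, up to a numerical factor. For PLS we also give a closed-form correction whose expected excess error is at most $22K\tau^2/n$, and a data-driven choice of $K$ that satisfies an oracle inequality with leading constant one.
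\end{abstract}

\textbf{\textit{Keywords}}: \textit{Partial least squares; Krylov space; oracle inequality; linear aggregation; inference after selection}

\section{Introduction}

Let $X\in\RR^{n\times p}$ be a nonzero deterministic design matrix, and suppose that we observe
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\N_n(0,\tau^2I_n).
\end{equation}
The vector $\beta\in\RR^p$ is unknown, the noise level $\tau>0$ is known, and $p$ may exceed $n$. A vector $v\in\RR^p$ is judged by its prediction error
\[
L(v)=\frac1n\|X(v-\beta)\|^2 .
\]

PLS regression uses the response twice. It first constructs a subspace $\hG_K$ of dimension at most $K$ from $X$ and $Y$, and then fits $Y$ by least squares on this subspace. The dependence between the two steps is the main obstacle to its analysis. Asymptotic results are given by \citet{ChunKeles} and \citet{CookForzani}. \citet{HuckerReiss} and \citet{HRS} compare an interpolated version of the method with gradient flow and Ridge regression, up to multiplicative constants.

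Our starting point is the work of \citet{CGM}. They bound the error of PLS in model \eqref{eq:model} when the population Krylov components are linearly independent and each of them carries enough signal. They remove the second condition by a Ridge penalty on the Krylov coordinates. Both of their bounds grow with condition numbers of the Krylov components. In their simulations they also consider a pseudo-estimator to which the population coordinates are given, and they trace the failures of PLS at low signal to the estimation of these coordinates. This leads to the question studied here: how much must one pay for not knowing the best coordinates in $\hG_K$?

If $\hG_K$ were a fixed space of dimension $K$, the price would be $K\tau^2/n$. We prove that it has the same order for the actual, data-dependent space. We construct $\tilde\beta_K\in\hG_K$ such that, for every $X$ and $\beta$, with probability at least $1-\delta$,
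\begin{equation}\label{eq:intro}
L(\tilde\beta_K)\le \inf_{v\in\hG_K}L(v)+C\,\frac{\tau^2}{n}\Bigl(K+\ln\frac1\delta\Bigr),
\end{equation}
where $C$ is a numerical constant. The infimum is taken with knowledge of both $\beta$ and $Y$. It is therefore at most the error of PLS, and at most that of its Ridge version, however the penalty is tuned. PLS itself does not satisfy \eqref{eq:intro}.

The proof uses only the fact that the Krylov components are affine functions of $Y$. Our main theorem estimates the projection of a Gaussian mean on the span of any finite family of affine estimators. As a consequence, it removes the stable rank condition under which \citet{Peng} obtained the optimal rate of linear aggregation for such families.

Section~\ref{s:pls} describes PLS and our correction. The main theorem and the lower bounds are stated and discussed in Section~\ref{s:main}. Section~\ref{s:explicit} gives a closed-form correction and a rule for choosing $K$, and Section~\ref{s:example} works out an example. Appendices~\ref{a:prelim} to~\ref{a:rest} contain the longer proofs.

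We keep the notation of \citet{CGM}: $\Sigma=X^TX/n$, $\hat\sigma=X^TY/n$ and $\sigma=\EE\hat\sigma$, and $[A]$ is the column space of a matrix $A$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The nonzero eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_r>0$, and $K_{\max}$ is the number of distinct values among them.

\section{The PLS estimator and its correction}\label{s:pls}

\subsection{Krylov representation and the best predictor}

By \citet{Helland}, the PLS estimator $\hat\beta_K$ minimizes $\|Y-Xv\|^2$ over
\[
\hG_K=[\hat G],\qquad \hat G=(\hat\sigma,\Sigma\hat\sigma,\dots,\Sigma^{K-1}\hat\sigma).
\]
This space has dimension $\min(K,K_{\max})$ almost surely, and $X$ is injective on it. For $K\le K_{\max}$, the matrix $\hat\Theta=\hat G^T\Sigma\hat G$ is almost surely invertible and $\hat\beta_K=\hat G\hat\Theta^{-1}\hat G^T\hat\sigma$.

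Let $\Pi_K$ be the orthogonal projector on $[X\hat G]$. The best prediction available in $\hG_K$ is $\Pi_KX\beta$, and every $b\in\hG_K$ satisfies
\begin{equation}\label{eq:pyth}
L(b)=\inf_{v\in\hG_K}L(v)+\frac1n\|Xb-\Pi_KX\beta\|^2 .
\end{equation}
Since $X\hat\beta_K=\Pi_KY$, the excess error of PLS is exactly $\|\Pi_K\varepsilon\|^2/n$. The projector depends on the noise, so this excess can be far above $K\tau^2/n$. Our plan is to estimate the vector $\Pi_K\varepsilon$ and subtract it from the PLS fit.

\subsection{A correction for any span of affine estimators}\label{s:corr}

We work in the more general model
\begin{equation}\label{eq:general}
Y=\theta+\varepsilon,\qquad\theta\in\RR^n,\qquad\varepsilon\sim\N_n(0,\tau^2I_n).
\end{equation}
Given deterministic matrices $A_j\in\RR^{n\times n}$ and vectors $b_j\in\RR^n$, not all zero, put
\[
V(y)=(A_1y+b_1,\dots,A_My+b_M)\in\RR^{n\times M}.
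\]
Let $\Pi$ be the orthogonal projector on $[V(Y)]$. The minors of $V(y)$ are polynomials in $y$, so some fixed set of columns is a basis of $[V(y)]$ for almost every $y$. We discard the other columns. From now on $V(Y)$ has rank $M\ge1$ almost surely, and $M$ is at most the original number of estimators.

For $u\in\RR^M$ write $A_u=\sum_ju_jA_j$ and $b_u=\sum_ju_jb_j$. For fixed $u$, the variable $\langle\varepsilon,V(Y)u\rangle$ has mean $\tau^2\Tr(A_u)$, which is the basis of the criterion of \citet{Mallows}. We use instead the damped trace
\[
t(A)=\Tr\bigl(A(I_n+A^TA)^{-1}\bigr),
\]
to which large singular values contribute little. We fit a linear form to $u\mapsto t(A_u)$, at a scale set by the data. Given $Y$, let
\begin{equation}\label{eq:u}
u\sim\N_M\bigl(0,\tau^2(V(Y)^TV(Y))^{-1}\bigr),
\end{equation}
and define, for $v\in[V(Y)]$,
\begin{equation}\label{eq:J}
J(v)=\EE\left[\cosh\left(\frac18\Bigl\{\frac{\langle v,V(Y)u\rangle}{\tau^2}-t(A_u)\Bigr\}\right)\,\middle|\,Y\right].
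\end{equation}
Since $|t(A)|\le n/2$, the function $J$ is finite, strictly convex and coercive on $[V(Y)]$. Its minimizer is unique and is a measurable function of $Y$. We set
\begin{equation}\label{eq:est}
\hat m=\argmin_{v\in[V(Y)]}J(v),\qquad \hat\theta=\Pi Y-\hat m .
\end{equation}
The variable $u$ is integrated out, so $\hat\theta$ is not randomized. It is a linear combination of the $M$ estimators and has no tuning parameter.

PLS corresponds to $\theta=X\beta$, $A_j=(XX^T/n)^j$ and $b_j=0$ for $1\le j\le K$, which gives $[V(Y)]=[X\hat G]$. In this case $\tilde\beta_K$ denotes the element of $\hG_K$ with $X\tilde\beta_K=\hat\theta$.

\section{Theoretical results}\label{s:main}

\subsection{Non-asymptotic analysis}

In our main result the matrices $A_j$ need not be symmetric, commute or have bounded norm, and $V(Y)$ may be arbitrarily ill-conditioned.

\begin{theorem}\label{th:main}
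In model \eqref{eq:general} with $\tau$ known, for every family of affine estimators and every $\theta\in\RR^n$, the estimator \eqref{eq:est} satisfies
\[
\EE\exp\left(\frac{\|\hat\theta-\Pi\theta\|^2}{512\,\tau^2}\right)\le 37^M .
\]
In particular $\EE\|\hat\theta-\Pi\theta\|^2\le1850M\tau^2$ and, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat\theta-\theta\|^2-\min_{u\in\RR^M}\|A_uY+b_u-\theta\|^2=\|\hat\theta-\Pi\theta\|^2\le\tau^2x_{M,\delta},
\]
where $x_{M,\delta}=1850M+512\ln(1/\delta)$.
\end{theorem}

The proof is in Appendix~\ref{a:main}. Together with \eqref{eq:pyth}, the theorem gives \eqref{eq:intro}.

\begin{corollary}\label{cor:pls}
In model \eqref{eq:model}, for all $X$, $\beta$, $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
L(\tilde\beta_K)\le\inf_{v\in\hG_K}L(v)+\frac{\tau^2}{n}\,x_{K,\delta}.
\]
\end{corollary}

The following lower bounds hold for each given family and each given design. They are proved in Appendix~\ref{a:lower}.

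\begin{proposition}\label{pr:lower}
(i) In model \eqref{eq:general}, let $\mathcal S$ be a subspace of $\RR^n$ that contains $[V(y)]$ for all $y$. For every estimator $T$ and every $x>0$,
\[
\sup_{\theta\in\mathcal S}\EE\|T-\Pi\theta\|^2\ge M\tau^2,\qquad
\sup_{\theta\in\mathcal S}\PP\bigl(\|T-\Pi\theta\|^2>\tau^2x\bigr)\ge\PP(\chi^2_M>x).
\]
(ii) In model \eqref{eq:model}, let $1\le K\le K_{\max}$. Every estimator $b$ with values in $\RR^p$ satisfies
\[
\sup_{\beta\in\RR^p}\Bigl\{\EE L(b)-\EE\inf_{v\in\hG_K}L(v)\Bigr\}\ge\Bigl\lceil\frac K2\Bigr\rceil\frac{\tau^2}{n}.
\]
\end{proposition}

Part (i) applies to PLS with $\mathcal S=[X]$. Part (ii) shows that the order $K\tau^2/n$ cannot be improved even by an estimator that leaves the Krylov space.

\subsection{Discussion}

\emph{Why no condition number appears.} A classical way to control a process indexed by $u$ is to integrate its exponential against a fixed Gaussian law. This is the method of mixtures \citep{PKL,APS}. It produces a Ridge term and a log-determinant, which measure the mismatch between that law and the Gram matrix $V(Y)^TV(Y)$. The law \eqref{eq:u} has no such mismatch, but it depends on $Y$. We deal with this by conditioning in the other order. Given $u$, the law of $Y$ is a Gaussian law reweighted by $\det(V(Y)^TV(Y))^{1/2}$, the volume spanned by the components. This volume is the norm of a vector of polynomials of degree at most $M$. By hypercontractivity, ignoring it costs a factor $3^M$, whatever the coefficients of the polynomials.

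\emph{Related work on PLS.} \citet{CGM} compare the empirical Krylov components and their Gram matrix with the population versions, and \citet{Castelli} estimates the corresponding projector under related conditions. We never need these objects to be close to each other. The benchmark $\inf_{v\in\hG_K}$ is also the target of \citet{LGH}, who minimize a leave-one-out criterion over $\hG_K$. For random designs with $p$ proportional to $n$ and a bounded spectrum, they reach it up to $O(1/n)$ when $K$ is fixed and the Krylov basis is well conditioned. They treat out-of-sample error and non-Gaussian data, which we do not. Corollary~\ref{cor:pls}, on the other hand, is uniform over all designs, signals and values of $K$.

\emph{Linear aggregation.} For $M$ deterministic vectors, competing with the best linear combination costs $M\tau^2$ \citep{Tsybakov}. For affine estimators computed from the same data, \citet{DalalyanSalmon} and \citet{Bellec} compete with the best single estimator. \citet{Peng} treats linear combinations by a truncated Mallows criterion, assuming a lower bound on the minimum stable rank of the matrices $A_u$. Theorem~\ref{th:main} needs no such assumption. It also gives more than an oracle inequality. An aggregate that is allowed to leave $[V(Y)]$ can offset a large error inside this space by a gain outside it, so its oracle inequality need not say anything about $\Pi\theta$. Here the best combination itself is estimated.

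\emph{Inference on a data-dependent space.} The projection of the mean on a selected subspace is the target of post-selection inference in the sense of \citet{Berk}. Theorem~\ref{th:main} gives simultaneous intervals of Scheff\'e type for contrasts built from the data. With probability at least $1-\delta$,
\begin{equation}\label{eq:scheffe}
|\langle\hat\theta-\theta,v\rangle|\le\tau\sqrt{x_{M,\delta}}\,\|v\|\qquad\text{for all }v\in[V(Y)].
\end{equation}
On the same event, $\|\hat m\|$ differs from $\|\Pi\varepsilon\|$ by at most $\tau\sqrt{x_{M,\delta}}$. A large excess error of ordinary PLS can thus be detected from the data. The intervals \eqref{eq:scheffe} also let us change the loss, for instance to the estimation error or to the prediction error on another known design.

\begin{corollary}\label{cor:loss}
In model \eqref{eq:model}, suppose that $\Sigma$ is invertible. Let $\Sigma_0$ be a known positive definite matrix and $L_0(v)=(v-\beta)^T\Sigma_0(v-\beta)$. There is an estimator $b\in\hG_K$ such that, for all $\beta$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
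\[
L_0(b)\le\inf_{v\in\hG_K}L_0(v)+\hat\rho\,\frac{\tau^2}{n}\,x_{K,\delta},\qquad
\hat\rho=\max_{v\in\hG_K\setminus\{0\}}\frac{v^T\Sigma_0\Sigma^{-1}\Sigma_0v}{v^T\Sigma_0v}.
\]
\end{corollary}

\begin{proof}
Let $F=X\Sigma^{-1}\Sigma_0/n$. Then $\langle X\beta,Fv\rangle=\beta^T\Sigma_0v$, and $\|Fv\|^2\le\hat\rho\,v^T\Sigma_0v/n$ on $\hG_K$. The columns of $F\hat G$ are linear in $Y$. Let $\hat\theta$ be the estimator \eqref{eq:est} for this family, and let $b$ minimize $v^T\Sigma_0v-2\langle\hat\theta,Fv\rangle$ over $\hG_K$. Let $b^*$ minimize $L_0$ over $\hG_K$ and put $x=b-b^*$. The two sets of normal equations give
\[
L_0(b)-L_0(b^*)=x^T\Sigma_0x=\langle\hat\theta-X\beta,Fx\rangle .
\]
By \eqref{eq:scheffe}, the last term is at most $\tau(x_{K,\delta}\,\hat\rho\,x^T\Sigma_0x/n)^{1/2}$, and the claim follows.
\end{proof}

\section{A closed-form correction and the choice of $K$}\label{s:explicit}

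\subsection{A closed-form correction}

The criterion \eqref{eq:J} is convex, but it is an $M$-dimensional integral, and we make no claim about the cost of minimizing it. For PLS there is a simple substitute. Let $K\le K_{\max}$ and set
\[
h_i=(\lambda_i,\lambda_i^2,\dots,\lambda_i^K)^T,\qquad \nu_i=\frac{\tau^2}{n}\,h_i^T\hat\Theta^{-1}h_i,\qquad 1\le i\le r.
\]
Here $t(A_u)=\sum_i h_i^Tu/(1+(h_i^Tu)^2)$, and $(h_i^Tu)^2$ has mean $\nu_i$ under \eqref{eq:u}. If we put this mean in the denominators, the damped trace becomes linear in $u$ and the minimization is explicit. The resulting estimator is
\begin{equation}\label{eq:closed}
\check\beta_K=\hat G\,\hat\Theta^{-1}\Bigl(\hat G^T\hat\sigma-\frac{\tau^2}{n}\sum_{i=1}^r\frac{h_i}{1+\nu_i}\Bigr).
\end{equation}
The substitution is only a motivation. We analyze \eqref{eq:closed} by a separate argument in Appendix~\ref{a:closed}, which gives a bound in expectation with a much smaller constant.

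\begin{theorem}\label{th:closed}
In model \eqref{eq:model}, for all $X$, $\beta$ and $1\le K\le K_{\max}$,
\[
\EE L(\check\beta_K)\le\EE\inf_{v\in\hG_K}L(v)+22\,K\,\frac{\tau^2}{n}.
\]
\end{theorem}

By Proposition~\ref{pr:lower}, the constant $22$ cannot be replaced by less than $1$ for any estimator in $\hG_K$. Note that \eqref{eq:closed} inverts $\hat\Theta$ without regularization. Only the right-hand side of the normal equations is modified.

To compare with \citet{CGM}, let $G=(\sigma,\Sigma\sigma,\dots,\Sigma^{K-1}\sigma)$, and let $\Lambda\in\RR^K$ be any vector such that $G\Lambda$ minimizes $L$ over $[G]$. Their pseudo-estimator is $\hat G\Lambda$.

\begin{corollary}\label{cor:source}
Under the conditions of Theorem~\ref{th:closed},
\[
\EE L(\check\beta_K)\le\inf_{v\in[G]}L(v)+\frac{\tau^2}{n}\Bigl(\|\Lambda\|^2\sum_{j=1}^K\Tr(\Sigma^{2j})+22K\Bigr).
\]
\end{corollary}

\begin{proof}
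The vector $\hat G\Lambda$ lies in $\hG_K$ and has mean $G\Lambda$. Hence
\[
\EE\inf_{v\in\hG_K}L(v)\le\EE L(\hat G\Lambda)=L(G\Lambda)+\frac{\tau^2}{n}\sum_{i=1}^r(h_i^T\Lambda)^2 .
\]
We conclude by the Cauchy--Schwarz inequality, since $\sum_i\|h_i\|^2=\sum_j\Tr(\Sigma^{2j})$.
\end{proof}

In the high-probability bounds of \citet{CGM}, the bias is multiplied by $2$, and the term $\|\Lambda\|^2\sum_j\Tr(\Sigma^{2j})$ is multiplied by a factor containing $\mathrm{Cond}(R)^4\,\mathrm{Cond}(D)$. Here $D$ is the diagonal part of $G^T\Sigma G$ and $R$ is the associated correlation matrix. These factors are absent from Corollary~\ref{cor:source}, and neither of their two assumptions is needed.

\subsection{Choice of the number of components}

The exponential bound in Theorem~\ref{th:main} controls all values of $K$ at once. We use a sequential comparison in the spirit of \citet{Lepski}. Put $\hG_0=\{0\}$, $\Pi_0=0$, $\tilde\beta_0=0$ and $\kappa=512\ln74$. Start from $\hat K=0$. Then let $k$ run through $1,2,4,\dots,2^{\lceil\log_2p\rceil}$, and replace $\hat K$ by $k$ whenever
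\begin{equation}\label{eq:rule}
\|(\Pi_k-\Pi_{\hat K})X\tilde\beta_k\|^2\ge42\,\kappa\,\tau^2k .
\end{equation}
This rule does not depend on $\delta$. The next result is proved in Appendix~\ref{a:adapt}.

\begin{theorem}\label{th:adapt}
In model \eqref{eq:model}, for all $X$, $\beta$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
L(\tilde\beta_{\hat K})\le\min_{0\le K\le p}\Bigl\{\inf_{v\in\hG_K}L(v)+116\,\kappa\,K\frac{\tau^2}{n}\Bigr\}+6656\,\frac{\tau^2}{n}\ln\frac1\delta .
\]
\end{theorem}

\section{An example}\label{s:example}

The following calculation shows that a good choice of $K$ cannot replace the correction. Take $p=n\ge2$, $\Sigma=\diag(2,1,\dots,1)$ and $\beta=(\tau/\sqrt2,0,\dots,0)^T$. In a basis of left singular vectors of $X$, we have $Y/\tau=(y_1,\xi_2,\dots,\xi_n)$, where $y_1=\sqrt n+\xi_1$ and $\xi$ is standard Gaussian. Put $Z=\sum_{i\ge2}\xi_i^2$.

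With no component, the error is $L(0)=\tau^2$. With $K\ge2$ components, PLS reproduces $Y$, and its error $\|\varepsilon\|^2/n$ tends to $\tau^2$ in probability. With one component, $[X\hat G]$ is spanned by $(2y_1,\xi_2,\dots,\xi_n)$, and \eqref{eq:pyth} gives
\[
L(\hat\beta_1)=\tau^2\frac{Z}{4y_1^2+Z}+\frac{\tau^2}{n}\,\frac{(2y_1\xi_1+Z)^2}{4y_1^2+Z}\ \longrightarrow\ \frac{2\tau^2}{5}
\]
in probability. So PLS is inconsistent here for every choice of $K$, even one that uses $\beta$.

However, $\beta$ belongs to $\hG_2$ almost surely, because $\Sigma\hat\sigma-\hat\sigma$ is a nonzero multiple of it. Theorem~\ref{th:closed} gives $\EE L(\check\beta_2)\le44\tau^2/n$, and Theorem~\ref{th:adapt} attains the order $\tau^2/n$ without being told to use two components. In this example the two population Krylov components are collinear.

\section{Conclusion}

In a linear model with fixed design and Gaussian noise of known variance, the best coordinates in the PLS space can be estimated at the parametric rate $K\tau^2/n$, for every design and every signal. A weak signal or nearly collinear components do not affect this rate. The same holds for any space spanned by affine estimators.

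The constants in Theorems~\ref{th:main} and~\ref{th:adapt} are large and have not been optimized, so \eqref{eq:closed} is the estimator better suited to use. We have not treated an unknown variance, non-Gaussian noise, or components that are nonlinear in $Y$, such as those of sparse PLS.

\appendix

\section{Preliminary technical results}\label{a:prelim}

In this appendix and the next, $g$ is a standard Gaussian vector in $\RR^n$. We use Gaussian hypercontractivity in the following form \citep[Chapter 5]{Janson}: every real polynomial $P$ of degree at most $M$ satisfies $\|P(g)\|_{L^4}\le3^{M/2}\|P(g)\|_{L^2}$.

\subsection{Polynomial weights}

\begin{lemma}\label{lem:poly}
Let $w=(\sum_IP_I^2)^{1/2}$ for a finite family of polynomials $P_I$ on $\RR^n$ of degree at most $M$, where $M\ge1$. Fix $x\in\RR^n$ and $S\in\RR^{n\times n}$, and put $w_s=w(x+\sqrt s\,Sg)$ for $s>0$. Then, with $s_j=2+j/M$,
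\[
\text{(i)}\quad(\EE w_s^2)^{1/2}\le3^M\,\EE w_s,\qquad\qquad
\text{(ii)}\quad\EE w_1\le(36e)^{M/2}\max_{0\le j\le M}\EE w_{s_j}.
\]
\end{lemma}

\begin{proof}
Each $P_I(x+\sqrt sSg)$ is a polynomial of degree at most $M$ in $g$. The triangle inequality in $L^2$ and hypercontractivity give
\[
\|w_s\|_{L^4}^2\le\sum_I\|P_I(x+\sqrt sSg)\|_{L^4}^2\le3^M\|w_s\|_{L^2}^2 .
\]
Now (i) follows from H\"older's inequality $\|w_s\|_{L^2}\le\|w_s\|_{L^1}^{1/3}\|w_s\|_{L^4}^{2/3}$.

The function $W(s)=\EE w_s^2$ is a polynomial of degree at most $2M$ in $\sqrt s$. Its odd terms vanish by the symmetry of $g$, so it is a polynomial of degree at most $M$ in $s$. We interpolate it at $s_0,\dots,s_M$. Since $|1-s_i|\le2$ and $|s_j-s_i|=|j-i|/M$, Lagrange's formula yields
\[
W(1)\le\sum_{j=0}^M\frac{(2M)^M}{j!\,(M-j)!}\,W(s_j)\le\frac{(4M)^M}{M!}\max_jW(s_j)\le(4e)^M\max_jW(s_j).
\]
Combining this with $\EE w_1\le W(1)^{1/2}$ and (i) proves (ii).
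\end{proof}

\subsection{Gaussian identities}

\begin{lemma}\label{lem:mgf}
(i) If $B\in\RR^{n\times n}$, $\|B\|_{\rm op}\le1$, $\ell\in\RR^n$ and $|\alpha|\le1/4$, then
\[
\EE\exp\bigl(\alpha\{g^TBg-\Tr B+\langle\ell,g\rangle\}\bigr)\le\exp\bigl(2\alpha^2\|B\|_F^2+\alpha^2\|\ell\|^2\bigr).
\]
(ii) If $z$ is a Gaussian vector with any mean and with covariance $C$, where $\|C\|_{\rm op}\le1$, then $\EE e^{-\|z\|^2/2}\le2^{-\Tr(C)/2}$.
\end{lemma}

\begin{proof}
(i) Replacing $B$ by its symmetric part increases neither norm, and after a rotation we may assume that $B$ is diagonal. The logarithm of the expectation is then
\[
\sum_i\Bigl\{-\frac12\ln(1-2\alpha B_{ii})-\alpha B_{ii}+\frac{\alpha^2\ell_i^2}{2(1-2\alpha B_{ii})}\Bigr\}.
\]
It remains to use $-\frac12\ln(1-2x)-x\le2x^2$ and $1-2x\ge1/2$ for $|x|\le1/4$.

(ii) If $z$ has mean $\eta$, the expectation equals $\det(I+C)^{-1/2}\exp(-\eta^T(I+C)^{-1}\eta/2)$. We conclude with $1+c\ge2^c$ for $c\in[0,1]$.
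\end{proof}

We also use the second-order Stein identity \citep{BellecZhang}. If $F:\RR^r\to\RR^r$ is smooth, $F$ and its derivatives grow at most polynomially, and $\xi\sim\N_r(0,I_r)$, then
\begin{equation}\label{eq:stein}
\EE\Bigl(\sum_k\{\xi_kF_k(\xi)-\partial_kF_k(\xi)\}\Bigr)^2=\EE\sum_kF_k(\xi)^2+\EE\sum_{k,l}\partial_lF_k(\xi)\,\partial_kF_l(\xi).
\end{equation}

\section{Proof of Theorem~\ref{th:main}}\label{a:main}

Dividing $Y$, $\theta$ and the $b_j$ by $\tau$, we may assume that $\tau=1$. Draw $u$ according to \eqref{eq:u}, and put
\[
z=V(Y)u,\qquad \Delta=\langle\varepsilon,z\rangle-t(A_u).
\]
Given $Y$, the vector $z$ is standard Gaussian in the $M$-dimensional space $[V(Y)]$. The main step is to prove that, under the joint law of $(Y,u)$,
\begin{equation}\label{eq:key}
\EE\cosh(\Delta/8)\le37^M .
\end{equation}

\subsection{The law of the noise given $u$}

Let $w(y)=\det(V(y)^TV(y))^{1/2}$, which is positive almost everywhere. By the Cauchy--Binet formula, $w^2$ is the sum of the squares of the $M\times M$ minors of $V(y)$. These are polynomials of degree at most $M$, so Lemma~\ref{lem:poly} applies to $w$.

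For $s>0$, consider the function
\[
f_s(\xi,u)=(2\pi s)^{-(n+M)/2}\,w(\theta+\xi)\exp\Bigl(-\frac{\|\xi\|^2+\|V(\theta+\xi)u\|^2}{2s}\Bigr)
\]
on $\RR^n\times\RR^M$. Integrating first in $u$ shows that $f_s$ is a probability density. The density of $(\varepsilon,u)$ is $f_1$.

Fix $u$, and write $A=A_u$ and $a=A_u\theta+b_u$, so that $V(\theta+\xi)u=a+A\xi$. Define
\[
S=(I_n+A^TA)^{-1/2},\qquad\mu=-S^2A^Ta,\qquad\eta=a+A\mu,
\]
and
\[
Q=Q(u)=\|\mu\|^2+\|\eta\|^2,\qquad\Gamma=\Gamma(u)=\|AS\|_F^2 .
\]
Note that $\|S\|_{\rm op}\le1$ and $\|AS\|_{\rm op}\le1$. Completing the square gives
\[
\|\xi\|^2+\|a+A\xi\|^2=Q+\|S^{-1}(\xi-\mu)\|^2 .
\]
Hence the marginal density of $u$ under $f_s$ is
\begin{equation}\label{eq:ps}
p_s(u)=(2\pi s)^{-M/2}\det(S)\,e^{-Q/(2s)}\;\EE_g\,w(\theta+\mu+\sqrt s\,Sg).
\end{equation}
Moreover, the law of $\varepsilon$ given $u$ is the law of $\mu+Sg$ reweighted by $w(\theta+\cdot)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:poly}(i), every measurable $\varphi\ge0$, which may depend on $u$, satisfies
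\begin{equation}\label{eq:transfer}
\EE[\varphi(\varepsilon)\mid u]\le3^M\bigl(\EE_g\,\varphi(\mu+Sg)^2\bigr)^{1/2}.
\end{equation}
When $\varepsilon$ is replaced by $\mu+Sg$, the vector $z=a+A\varepsilon$ becomes $\eta+ASg$.

\subsection{Bound on $Q$}

Fix $u$ and choose an index $j$ that attains the maximum in Lemma~\ref{lem:poly}(ii), with $x=\theta+\mu$. Since $2\le s_j\le3$, formula \eqref{eq:ps} gives
\[
p_1(u)\le s_j^{M/2}\,e^{-(1-1/s_j)Q/2}\,(36e)^{M/2}\,p_{s_j}(u)\le(108e)^{M/2}e^{-Q/4}\sum_{i=0}^Mp_{s_i}(u).
\]
The points $s_i$ do not depend on $u$, and each $p_{s_i}$ integrates to one. As $M+1\le2^M$, we obtain
\begin{equation}\label{eq:Q}
\EE e^{Q/4}\le(M+1)(108e)^{M/2}\le35^M .
\end{equation}

\subsection{Bound on $\Gamma$}

The covariance of $\eta+ASg$ has operator norm at most one and trace $\Gamma$. By \eqref{eq:transfer} and Lemma~\ref{lem:mgf}(ii),
\[
\EE[e^{-\|z\|^2/4}\mid u]\le3^M2^{-\Gamma/4}.
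\]
Jensen's inequality then gives $2^{\Gamma/4}\le3^M\,\EE[e^{\|z\|^2/4}\mid u]$. Unconditionally, $\|z\|^2$ has the $\chi^2_M$ law, so $\EE e^{\|z\|^2/4}=2^{M/2}$. Therefore
\begin{equation}\label{eq:Gamma}
\EE e^{\Gamma/8}\le\EE\,2^{\Gamma/4}\le(3\sqrt2)^M .
\end{equation}

\subsection{End of the proof}

We have $\Tr(SAS)=\Tr(AS^2)=t(A)$. When $\varepsilon$ is replaced by $\mu+Sg$, the variable $\Delta$ thus becomes
\[
\Delta_g=\langle\mu,\eta\rangle+\langle\ell,g\rangle+g^TBg-\Tr B,\qquad B=SAS,\quad\ell=S\eta+(AS)^T\mu .
\]
Here $|\langle\mu,\eta\rangle|\le Q/2$, $\|\ell\|^2\le2Q$, $\|B\|_{\rm op}\le1$ and $\|B\|_F^2\le\Gamma$. Lemma~\ref{lem:mgf}(i) with $\alpha=\pm1/4$ gives $\EE_ge^{\pm\Delta_g/4}\le e^{Q/4+\Gamma/8}$. By \eqref{eq:transfer},
\[
\EE[e^{\pm\Delta/8}\mid u]\le3^Me^{Q/8+\Gamma/16}.
\]
We take expectations and use the Cauchy--Schwarz inequality with \eqref{eq:Q} and \eqref{eq:Gamma}. This gives
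\[
\EE e^{\pm\Delta/8}\le3^M(105\sqrt2)^{M/2}\le37^M,
\]
which proves \eqref{eq:key}.

Since $z\in[V(Y)]$, we have $\langle\varepsilon,z\rangle=\langle\Pi\varepsilon,z\rangle$, and \eqref{eq:key} says that $\EE J(\Pi\varepsilon)\le37^M$. Let $x=\Pi\varepsilon-\hat m=\hat\theta-\Pi\theta$, which is a function of $Y$ and $\theta$ and lies in $[V(Y)]$. Let $\hat\Delta=\langle\hat m,z\rangle-t(A_u)$, so that $\langle x,z\rangle=\Delta-\hat\Delta$. The function $\cosh$ is even and convex, and $\hat m$ minimizes $J$. Therefore
\[
e^{\|x\|^2/512}=\EE\Bigl[\cosh\frac{\Delta-\hat\Delta}{16}\,\Big|\,Y\Bigr]\le\frac{J(\Pi\varepsilon)+J(\hat m)}{2}\le J(\Pi\varepsilon).
\]
Taking expectations proves the first claim. The other two follow from Jensen's and Markov's inequalities, since $512\ln37<1850$. The equality in the statement is Pythagoras' theorem. \qed

\section{Proof of Theorem~\ref{th:closed}}\label{a:closed}

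\subsection{Notation}\label{a:notation}

Let $O\in\RR^{n\times r}$ have as columns orthonormal eigenvectors of $XX^T/n$ for $\lambda_1,\dots,\lambda_r$. Put $y=O^TY/\tau$ and $\xi=O^T\varepsilon/\tau\sim\N_r(0,I_r)$, and let $H$ be the matrix with rows $h_i^T$. Then $X\hat G=\tau O\diag(y)H$. Define
\[
N_{kl}=h_k^T\Bigl(\sum_iy_i^2h_ih_i^T\Bigr)^{-1}h_l,\qquad P_{kl}=y_kN_{kl}y_l,\qquad v_k=(y_iN_{ik})_i .
\]
We have $\nu_k=N_{kk}$, and we write $d_k=1/(1+\nu_k)$. The matrix $P$ is the orthogonal projector on $[\diag(y)H]$ and has rank $K$. With $(e_k)$ the canonical basis,
\[
Pe_k=y_kv_k,\qquad Pv_k=v_k,\qquad\langle v_k,v_l\rangle=N_{kl}.
\]
Definition \eqref{eq:closed} gives
\[
X\check\beta_K-\Pi_KX\beta=\tau OW,\qquad W=\sum_{k\le r}(y_k\xi_k-d_k)v_k .
\]
By \eqref{eq:pyth}, it suffices to prove that $\EE\|W\|^2\le22K$.

To avoid singularities, we add $K$ indices $r+1,\dots,r+K$. For these, $h_{r+j}$ is the $j$th canonical vector of $\RR^K$ and $y_{r+j}=\epsilon>0$ is a constant. We define $N$, $P$, $v_k$, $\nu_k$, $d_k$ and $W$ by the same formulas, now in $\RR^{r+K}$. The three identities above remain true. All these quantities are now smooth in $\xi$, with derivatives of polynomial growth. As $\epsilon\to0$, the variable $\|W\|^2$ converges almost surely to its original value. By Fatou's lemma, it is enough to prove the bound for each $\epsilon>0$. Sums over $k$ and $l$ below run from $1$ to $r$.

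\subsection{A leave-one-out bound}

Let $\gamma_k=h_k^T(\sum_{i\ne k}y_i^2h_ih_i^T)^{-1}h_k$, which is independent of $\xi_k$. The Sherman--Morrison formula gives
\[
\nu_k=\frac{\gamma_k}{1+\gamma_ky_k^2}\le\gamma_k,\qquad P_{kk}=\frac{\gamma_ky_k^2}{1+\gamma_ky_k^2}.
\]
The variable $y_k^2$ is stochastically larger than $\xi_k^2$. For fixed $\gamma>0$, the Cauchy--Schwarz inequality gives
\[
\EE\frac{\gamma\xi_k^2}{1+\gamma\xi_k^2}\ge\frac{(\EE\gamma\xi_k^2)^2}{\EE[\gamma\xi_k^2(1+\gamma\xi_k^2)]}=\frac{\gamma}{1+3\gamma}=:\phi(\gamma).
\]
Since $\sum_kP_{kk}\le K$, we get $\sum_k\EE\phi(\gamma_k)\le K$. The function $\phi$ is increasing, and $8(1+3\nu)\le9(1+\nu)^2$ for all $\nu$. Hence $(1-d_k)^2\le3\phi(\gamma_k)$ and $\nu_kd_k^2\le\frac98\phi(\gamma_k)$. Using again the independence of $\gamma_k$ and $\xi_k$, we obtain
\begin{equation}\label{eq:loo}
\EE\sum_k(1-d_k)^2\xi_k^2\le3K,\qquad\EE\sum_k\nu_kd_k^2\le\frac98K .
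\end{equation}

\subsection{End of the proof}

Let $U_k=d_kPe_k$. From $\partial_lN_{ik}=-2y_lN_{il}N_{lk}$ we obtain
\[
\partial_lP=(I-P)e_lv_l^T+v_le_l^T(I-P),\qquad\partial_ld_k=2y_lN_{kl}^2d_k^2 .
\]
In particular $\|\partial_lP\|_F^2\le2\nu_l$, and
\begin{equation}\label{eq:dU}
\partial_lU_k=d_k(\partial_lP)e_k+2P_{kl}N_{kl}d_k^2\,v_k .
\end{equation}
Taking $l=k$ and using $P_{kk}v_k=y_k\nu_kPe_k$ gives
\[
P\,\partial_kU_k=d_kv_k+c_kPe_k,\qquad c_k=y_k\nu_kd_k(2\nu_kd_k-1).
\]
Consequently $W=P(T_1+T_2+T_3)$, where
\[
T_1=\sum_k(\xi_kU_k-\partial_kU_k),\qquad T_2=\sum_k(1-d_k)\xi_ke_k,\qquad T_3=\sum_kc_ke_k .
\]

By \eqref{eq:loo}, $\EE\|T_2\|^2\le3K$. With $x=\nu_kd_k=1-d_k\in[0,1]$, we have $c_k^2=P_{kk}\,x(1-x)(2x-1)^2\le P_{kk}/16$. Thus $\|T_3\|^2\le K/16$.

For $T_1$, put $Z_{kl}=(d_l/d_k)\,\partial_lU_k$ and apply \eqref{eq:stein} to each coordinate:
\[
\EE\|T_1\|^2=\EE\sum_k\|U_k\|^2+\EE\sum_{k,l}\langle Z_{kl},Z_{lk}\rangle\le K+\EE\sum_{k,l}\|Z_{kl}\|^2 .
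\]
By \eqref{eq:dU}, $Z_{kl}=d_l(\partial_lP)e_k+2P_{kl}N_{kl}d_kd_l\,v_k$. For the first term, \eqref{eq:loo} gives
\[
\EE\sum_{k,l}d_l^2\|(\partial_lP)e_k\|^2\le2\,\EE\sum_l\nu_ld_l^2\le\frac94K .
\]
For the second term, we use $N_{kl}^2\le\nu_k\nu_l$, $\|v_k\|^2=\nu_k$, $\nu_kd_k\le1$ and $\nu_ld_l^2\le1/4$:
\[
\sum_{k,l}4P_{kl}^2N_{kl}^2d_k^2d_l^2\|v_k\|^2\le\sum_{k,l}4P_{kl}^2(\nu_kd_k)^2\,\nu_ld_l^2\le\|P\|_F^2=K .
\]
By Minkowski's inequality, $\EE\|T_1\|^2\le K+(3/2+1)^2K=29K/4$, and then
\[
\EE\|W\|^2\le\Bigl(\frac{\sqrt{29}}2+\sqrt3+\frac14\Bigr)^2K<22K .
\]
This completes the proof. \qed

\section{Lower bounds and choice of $K$}\label{a:rest}

\subsection{Proof of Proposition~\ref{pr:lower}}\label{a:lower}

(i) Put on $\mathcal S$ the centered Gaussian prior with variance $s\tau^2$ in each direction. The projector $\Pi$ is a function of $Y$. Given $Y$, the vector $\Pi\theta$ is therefore Gaussian with covariance $\frac{s}{1+s}\tau^2\Pi$. The posterior mean of $\|T-\Pi\theta\|^2$ is at least $\frac{s}{1+s}M\tau^2$. Since a noncentral $\chi^2$ variable is stochastically larger than a central one, the posterior probability of $\|T-\Pi\theta\|^2>\tau^2x$ is at least $\PP(\frac s{1+s}\chi_M^2>x)$. Let $s\to\infty$.

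(ii) We construct a prior whose posterior mean lies in the Krylov space. Let $m=\lceil K/2\rceil-1$, and let $\mathcal E$ be the set of distinct positive eigenvalues other than $\lambda_1$. For a list of real numbers, let $\mathrm{Van}$ denote the product of their pairwise distances. Choose $\mu_1,\dots,\mu_m\in\mathcal E$ that maximize $\mathrm{Van}(0,\mu_1,\dots,\mu_m)$. They are distinct, because $\mathcal E$ has at least $m$ elements. For $\lambda\in\mathcal E$,
\[
\prod_{a=1}^m\Bigl|1-\frac\lambda{\mu_a}\Bigr|=\frac{\mathrm{Van}(\lambda,\mu_1,\dots,\mu_m)}{\mathrm{Van}(0,\mu_1,\dots,\mu_m)}\le1,
\]
since moving the smallest of the points $\lambda,\mu_1,\dots,\mu_m$ to $0$ does not decrease the numerator. Now set
\[
q(\lambda)=1-\Bigl(1-\frac\lambda{\lambda_1}\Bigr)\prod_{a=1}^m\Bigl(1-\frac\lambda{\mu_a}\Bigr)^2,\qquad q_i=q(\lambda_i).
\]
The polynomial $q$ has degree at most $K$ and vanishes at $0$. Each $q_i$ lies in $[0,1]$, and $q_i=1$ exactly when $\lambda_i$ is one of the $m+1$ nodes $\lambda_1,\mu_1,\dots,\mu_m$. Let $\mathcal I=\{i:q_i=1\}$.

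We use the coordinates of Appendix~\ref{a:notation}, without the added indices. Thus $y=\vartheta+\xi$, where $\vartheta=O^TX\beta/\tau$ ranges over $\RR^r$. The part of $Y$ orthogonal to $[X]$ is independent noise. For $s\in(0,1)$, take independent priors $\vartheta_i\sim\N(0,sq_i/(1-sq_i))$. The posterior variances are $sq_i$, and the posterior mean $\bar\vartheta=(sq_iy_i)_i$ lies in the range of $P$. Under the joint law, every estimator $T$ of $\vartheta$ satisfies
\[
\EE\|T-\vartheta\|^2\ge\EE\|\bar\vartheta-\vartheta\|^2=\EE\|(I-P)\vartheta\|^2+s\,\EE\sum_iq_iP_{ii}.
\]
The supremum in the statement is therefore at least $\frac{\tau^2}{n}\,s\,\EE\sum_{i\in\mathcal I}P_{ii}$.

Marginally, we may write $y_i=g_i/\sqrt{1-sq_i}$, with standard Gaussian $g_i$ that do not depend on $s$. For each node $\mu$, let $\pi_\mu$ be the polynomial of degree $m+1\le K$ that equals $1$ at $\mu$ and vanishes at $0$ and at the other nodes. The vector $\sqrt{1-s}\,(\pi_\mu(\lambda_i)y_i)_i$ lies in the range of $P$. As $s\to1$, it converges to $(g_i\mathbf 1_{\{\lambda_i=\mu\}})_i$. These $m+1$ limits are orthogonal, supported on $\mathcal I$ and almost surely nonzero. Hence $\liminf_{s\to1}\sum_{i\in\mathcal I}P_{ii}\ge m+1$ almost surely, and Fatou's lemma concludes the proof. \qed

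\subsection{Proof of Theorem~\ref{th:adapt}}\label{a:adapt}

Write
\[
B_K=\frac{\|(I-\Pi_K)X\beta\|^2}{\tau^2},\qquad E_k=\frac{\|X\tilde\beta_k-\Pi_kX\beta\|^2}{\tau^2},\qquad\omega=512\ln\frac1\delta .
\]
The spaces are nested, so $B_K$ is nonincreasing, and $B_j-B_k=\|(\Pi_k-\Pi_j)X\beta\|^2/\tau^2$ for $j\le k$. Theorem~\ref{th:main} gives $\PP(E_k>\kappa k+\omega)\le2^{-k}\delta$ for $k\ge1$. We work on the event, of probability at least $1-\delta$, on which $E_k\le\kappa k+\omega$ for all $k$. By \eqref{eq:pyth},
\[
\mathcal L:=\frac n{\tau^2}L(\tilde\beta_{\hat K})\le B_{\hat K}+\kappa\hat K+\omega .
\]

Consider step $k$ of the rule, and let $j$ be the current value of $\hat K$ before this step. The norm in \eqref{eq:rule}, divided by $\tau$, differs from $(B_j-B_k)^{1/2}$ by at most $E_k^{1/2}$. The inequalities $(a+b)^2\le\frac54a^2+5b^2$ and $(a+b)^2\le\frac87a^2+8b^2$ then give
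\begin{align}
B_j-B_k&\le57.5\,\kappa k+5\omega&&\text{if there is no update},\label{eq:no}\\
B_j-B_k&\ge29.75\,\kappa k-7\omega&&\text{if there is an update}.\label{eq:yes}
\end{align}
From now on $\hat K$ denotes the final value. Fix $K\in\{0,\dots,p\}$.

If $K>\hat K$, let $k<2K$ be the smallest power of two with $k\ge K$. At step $k$ the current value is $\hat K$ and there is no update. By \eqref{eq:no}, $\mathcal L\le B_K+116\kappa K+6\omega$.

If $\hat K/2\le K\le\hat K$, then $\mathcal L\le B_K+2\kappa K+\omega$ by monotonicity.

If $K<\hat K/2$, put $k=\hat K$ and $k'=\lfloor k/2\rfloor\ge K$. Let $j\le k'$ be the current value before the last update. Either $j=k'$, or step $k'$ was run with current value $j$ and made no update. In both cases $B_j-B_{k'}\le28.75\kappa k+5\omega$, by \eqref{eq:no}. Subtracting this from \eqref{eq:yes} gives
\[
B_K-B_k\ge B_{k'}-B_k\ge\kappa k-12\omega,
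\]
so that $\mathcal L\le B_K+13\omega$.

In all three cases $\mathcal L\le B_K+116\kappa K+13\omega$, which is the claim. \qed

\end{document}
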